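# Speed Limits for Learning a Graph Signal over Its Own Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast diffusion adaptation can learn a signal that is bandlimited on the same graph that carries the messages. Let $\lambda_2,\ldots,\lambda_K$ be the nonzero frequencies of a low-pass band, so that consensus takes time $1/\lambda_2$. We prove that learning takes time at least of order $(\sum_k\lambda_k^{-2})^{1/2}$, on every graph and for every sampling strategy, and that this order is attained for every spectral profile. On vertex-transitive graphs with uniform sampling we compute the rate exactly, and we show that no relabeling of the network is slower than the one that matches the signal's graph. For a class of graphs that also includes grids, we determine the best learning time with $M\geq 2K$ sampling nodes up to constant factors. On a ring, oversampling gains only a constant factor.

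## I. Introduction

A bandlimited graph signal is determined by its values on a suitable subset of the vertices [1], [2]. Di Lorenzo, Banelli, Barbarossa, and Sardellitti [3] showed that a network can recover such a signal from streaming random samples by diffusion adaptation [4]. Their method involves two graphs: a *processing* graph, whose eigenvectors supply the regression vectors, and a *communication* graph, along which the estimates are averaged. The two coincide in all but one of the experiments in [3], as is natural in a sensor network. The analysis in [3], however, treats them as unrelated. This paper determines what their coincidence does to the learning rate.

For vanishing step-sizes, the rate of diffusion with doubly stochastic weights does not depend on the topology to first order [3], [5]. Sampling design has also been studied for centralized adaptive filters [6]. For large steps, diffusion is closely related to projection-based solvers of linear equations [7], which have convergence guarantees for general coefficient matrices [8], [9]. Exact rates are known for decentralized stochastic gradient descent on identically distributed isotropic quadratics [10], and for gradient tracking in the worst case over a function class [11]. The placement of heterogeneous data is studied in [12]–[14]. In particular, [14] evaluates the finite-time risk of a given placement of sensing vectors, and bounds it through the rank of the measurements within reach of each node. To our knowledge, no earlier work gives sharp rates when the regression vectors are the spectral embedding of the network itself.

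*Contributions of the paper:* Let $T$ be the time constant of the algorithm, and define

$$\chi_K=\Big(\sum_{k=2}^K\lambda_k^{-2}\Big)^{1/2},\qquad \kappa_K=\sum_{k=2}^K\lambda_k^{-1}.$$

The numbers $1/\lambda_2\le\chi_K\le\kappa_K$ are the operator, Frobenius, and trace norms of the inverse Laplacian on the band. For a graph with $N$ nodes, $\kappa_N$ is Kemeny's constant. With Laplacian combination weights, we prove the following.

1. On *every* graph, $T\ge\chi_K/100$, even if all nodes observe the signal at all times without noise.
2. This bound is *sharp for every spectral profile*, up to an absolute constant.
3. On vertex-transitive graphs with uniform sampling, $T$ solves a scalar equation, and the signal's own graph is the *slowest* of all its relabelings.
4. On vertex-transitive graphs and grids, the best $T$ with $M\ge2K$ sampling nodes is of order $\kappa_K+(K/M)\kappa_N$.

The mechanism is a family of smooth error patterns that no node can detect from its own measurement. Only averaging can act on them, and it acts slowly because they are smooth.

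Sec. II fixes the notation, and Sec. III introduces the algorithm and the undetectable errors. Sec. IV proves the first three results, and Sec. V the fourth. Sec. VI gives examples, and Sec. VII concludes.

## II. Graph Signal Processing Tools

Let $\mathcal G$ be a connected undirected graph with $N$ nodes, weights $a_{ij}\ge0$, and Laplacian $L$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$, with real orthonormal eigenvectors $u_k$ and $u_1=\mathbf 1/\sqrt N$.

A *field* assigns a scalar, vector, or matrix $f_i$ to each node. Matrices such as $L$ act on each entry of a field separately. We write $|\cdot|$ for the Euclidean or Frobenius norm, and set

$$\langle f,g\rangle=\frac1N\sum_i f_i\cdot g_i,\qquad \|f\|^2=\langle f,f\rangle,\qquad \mathcal E(f)=\langle f,Lf\rangle=\frac1N\sum_{i<j}a_{ij}|f_i-f_j|^2 .$$

For operators, $\|\cdot\|$ is the spectral norm. The regression vector of node $i$ is $c_i=(u_1(i),\ldots,u_K(i))^T$. We also use $\varphi_i=\sqrt N\,c_i$, whose first entry equals one.

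Let $\mathcal N(x)$ be the number of eigenvalues not exceeding $x$. We call $\mathcal G$ *$A$-flat* if

$$\frac{\mathcal N(x)}{A}\le N\sum_{k:\lambda_k\le x}u_k(i)^2\le A\,\mathcal N(x)\qquad\text{for all }i\text{ and }x.\tag{1}$$

Vertex-transitive graphs are 1-flat, because their eigenprojectors have constant diagonal. For a path, the middle term of (1) has the form $1+2\sum_{k=1}^{m-1}\cos^2k\theta$. Pairing $k$ with $2k$ and using $\cos^2y+\cos^22y\ge7/16$ shows that paths are 5-flat. The constants multiply under Cartesian products, as one sees by applying (1) to one factor at a time. Hence $d$-dimensional grids are $5^d$-flat.

## III. Diffusion Learning over the Signal's Own Graph

*Assumption 1 (Low-pass signal):* The signal is $x_i^o=c_i^Ts^o$, with bandwidth $K\ge2$.

At time $n$, node $i$ observes $y_i[n]=d_i[n](x_i^o+v_i[n])$. The $d_i[n]$ are independent Bernoulli variables with means $p_i$, and $v_i[n]$ is independent zero-mean noise. The algorithm of [3] is

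$$\begin{aligned}\psi_i[n]&=s_i[n]+\mu_id_i[n]\,c_i\,(y_i[n]-c_i^Ts_i[n]),\\ s_i[n+1]&=\sum_jw_{ij}\psi_j[n],\qquad x_i[n+1]=c_i^Ts_i[n+1].\end{aligned}\tag{2}$$

*Assumption 2 (Shared topology):* The matrix $W=\{w_{ij}\}$ is symmetric and stochastic, and $w_{ij}\le\tau a_{ij}$ for $i\ne j$.

Thus messages travel along the edges of $\mathcal G$, and $I-W\preceq\tau L$. The constant $\tau$ only fixes the scale of the weights. It equals one for $W=I-L$.

*Assumption 3 (Step-sizes):* $0<\mu_i|c_i|^2\le1$ for all $i$.

This allows every step up to an exact projection onto the local measurement. Larger steps are treated in Remark 2.

### A. Learning Time

The mean of the error field $e_i[n]=s_i[n]-s^o$ evolves through the operator

$$B=W(I-V),\qquad (Ve)_i=\mu_ip_i\,c_ic_i^Te_i .$$

Let $\rho\le1$ be the spectral radius of $B$. The *learning time* is $T=1/(1-\rho)$.

*Remark 1:* If $W\succeq0$, then $T$ also gives the mean-square time constant within a factor of two. Indeed, without noise, Assumption 3 shows that the error $\tilde\psi[n]=\psi[n]-s^o$ satisfies

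$$\mathbb E\|\tilde\psi[n+1]\|^2\le\mathbb E\langle W\tilde\psi[n],(I-V)W\tilde\psi[n]\rangle\le\rho\,\mathbb E\|\tilde\psi[n]\|^2 .$$

By Jensen's inequality, the worst-case decay factor is at least $\rho^2$.

### B. Silent Errors

We call a field $z$ *silent* if $c_i^Tz_i=0$ at every node. The adaptation step leaves such an error unchanged, whichever nodes sample.

**Lemma 1 (Variational bounds).** *Let Assumptions 1–3 hold.*

*(a) Every silent field satisfies $\|z\|^2\le\tau T\,\mathcal E(z)$.*

*(b) If $W=I-L\succeq0$ and $\|e\|^2\le C\langle e,(L+V)e\rangle$ for all $e$, then $T\le2C$.*

*Proof.* Put $Y=(I-V)^{1/2}$. The operator $B$ has the same spectrum as the symmetric operator $YWY$. For silent $z$ we have $Yz=z$, so $\rho\|z\|^2\ge\langle z,Wz\rangle\ge\|z\|^2-\tau\mathcal E(z)$. This proves (a).

For (b), we use the inequality $2\|XY\|\le\|X^2+Y^2\|$ for positive semidefinite matrices [15], with $X=W^{1/2}$. It gives $\rho\le\sqrt\rho=\|XY\|\le\frac12\|2I-L-V\|\le1-1/(2C)$. ∎

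The field $z_i=(u_2(i),-u_1(i),0,\ldots,0)^T$ is silent, and therefore

$$\tau T\ge2/\lambda_2 .\tag{3}$$

This is the same cancellation that makes antisymmetric wave functions insensitive to contact interactions [16]. We next show that much slower silent fields exist.

## IV. Learning Rate Analysis

### A. Arbitrary Graphs

**Theorem 1 (Universal speed limit).** *Under Assumptions 1–3, for every graph and all sampling probabilities,*

$$T\ \ge\ \frac{1}{100\,\tau}\Big(\sum_{k=2}^K\lambda_k^{-2}\Big)^{1/2}.$$

We first treat a single frequency scale. The radial normalization of the spectral embedding used below is familiar from higher-order Cheeger inequalities [17]. Here it is combined with the eigenvalue equation at each node.

**Lemma 2 (One scale).** *Let $2\le m\le K$ and $\omega\ge\lambda_m$. Let $r_i$ be the Euclidean norm of the first $m$ entries of $\varphi_i$, and put $q=(\omega I-L)r$. Then $r\ge1$, $\|r\|^2=m$, $q\ge0$, and*

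$$m\le4\tau T\,\langle 1/r,\,q\rangle .\tag{4}$$

*Proof.* The first two claims are immediate. Let $f_i$ collect the first $m$ entries of $\varphi_i$, put $\hat f_i=f_i/r_i$, and write $\cos\theta_{ij}=\hat f_i^T\hat f_j$. Since $(Lf)_i=\mathrm{diag}(\lambda_1,\ldots,\lambda_m)f_i$,

$$\omega r_i\ \ge\ \hat f_i^T(Lf)_i=(Lr)_i+\sum_ja_{ij}r_j(1-\cos\theta_{ij}).$$

Hence $q\ge0$. Dividing by $r_i$, summing, and using $r_i/r_j+r_j/r_i\ge2$, we obtain

$$\langle1/r,q\rangle\ge\frac2N\sum_{i<j}a_{ij}(1-\cos\theta_{ij}).$$

The columns of $Z_i=I_m-\hat f_i\hat f_i^T$, padded with zeros, are silent fields. We have $\|Z\|^2=m-1\ge m/2$ and $|Z_i-Z_j|^2=2-2\cos^2\theta_{ij}\le4(1-\cos\theta_{ij})$. Thus $\mathcal E(Z)\le2\langle1/r,q\rangle$. Summing Lemma 1(a) over the columns gives (4). ∎

Since $\langle1/r,q\rangle\le\langle1,q\rangle\le\omega\sqrt m$, Lemma 2 already gives $\tau T\ge\sqrt m/(4\lambda_m)$. To prove Theorem 1, we show that different scales contribute almost orthogonally.

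*Proof of Theorem 1. Step 1: Choice of scales.* For $s\ge0$, let $x_s=2^s\lambda_2$, and let $n_s$ count the indices $k\le K$ with $\lambda_k\le x_s$. Then $\chi_K^2\le4S$, where $S=\sum_sn_s/x_s^2$.

Retain $s=0$ and those $s\ge1$ with $n_s\ge2n_{s-1}$. Each discarded term of $S$ is at most half of the preceding term, so the retained terms sum to at least $S/2$. List the retained pairs $(n_s,x_s)$ as $(m_j,\omega_j)$, $j=1,\ldots,J$. Then $m_j$ increases with $j$, and

$$m_j\ge2^j,\qquad\omega_{j+1}\ge2\omega_j,\qquad\chi_K^2\le8\sum_jm_j/\omega_j^2 .\tag{5}$$

From now on, subscripts on fields denote scales. Let $r_j,q_j$ be the fields of Lemma 2 for $(m_j,\omega_j)$.

*Step 2: Level sets.* For $t\in(0,1)$, define

$$\Omega_{j,t}=\{i:r_j(i)\le1/t\},\qquad h_{j,t}=(r_j-1/t)_+ .$$

Let $g_{j,t}$ equal one on $\Omega_{j,t}$ and solve $(L+\omega_jI)g_{j,t}=0$ at all other nodes. The maximum principle gives $0\le g_{j,t}\le1$, and hence $(L+\omega_jI)g_{j,t}\ge0$ everywhere. Dropping the subscripts and using $q\ge0$, we get

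$$\langle\mathbf 1_\Omega,q\rangle\le\langle g,q\rangle=\langle(\omega I-L)g,r\rangle\le2\omega\langle g,r\rangle\le2\omega\big(\langle1,\min(r,1/t)\rangle+\langle g,h\rangle\big).$$

We integrate this over $t$. We have $\int_0^1\mathbf 1_\Omega\,dt=1/r$ and $\int_0^1\min(r,1/t)\,dt=1+\ln r$. Also, $\langle1,\ln r\rangle\le\frac12\ln m$ by Jensen's inequality. With $v_{j,t}=g_{j,t}h_{j,t}/\sqrt{m_j}$, inequality (4) becomes

$$\frac{\sqrt{m_j}}{\omega_j}\le8\tau T\Big(\frac{1+\frac12\ln m_j}{\sqrt{m_j}}+\int_0^1\langle1,v_{j,t}\rangle\,dt\Big).\tag{6}$$

*Step 3: Almost orthogonality.* Fix $t$ and $l<j$, and write $g=g_{j,t}$ and $h=h_{l,t}$. Since $r_l\le r_j$, the field $h$ vanishes on $\Omega_{j,t}$. Therefore $\langle(L+\omega_jI)g,gh^2\rangle=0$.

On an edge with endpoint values $g,h$ and $g',h'$, the identity underlying Agmon's estimates [18] reads

$$(g-g')(gh^2-g'h'^2)=(gh-g'h')^2-gg'(h-h')^2\ \ge\ -(h-h')^2 .$$

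Summing over the edges gives

$$\omega_j\|gh\|^2\le\mathcal E(h)\le\mathcal E(r_l)\le\omega_lm_l,$$

where the last step uses $\langle r_l,q_l\rangle\ge0$. Since $g_{l,t}\le1$ and $\|h_{j,t}\|^2\le m_j$, it follows that

$$0\le\langle v_{l,t},v_{j,t}\rangle\le\sqrt{\omega_l/\omega_j}\le2^{-(j-l)/2}.$$

Moreover, $\|v_{j,t}\|\le1$. The Gram matrix of $\{v_{j,t}\}_j$ therefore has row sums at most $(1+\sqrt2)^2$, which implies $\sum_j\langle1,v_{j,t}\rangle^2\le(1+\sqrt2)^2$.

*Step 4: Summation.* The function $(1+\frac12\ln m)^2/m$ decreases for $m\ge1$, and its values at $m=2,4,8,\ldots$ sum to less than $1.8^2$. Minkowski's inequality applied to (6) gives

$$\Big(\sum_jm_j/\omega_j^2\Big)^{1/2}\le8\tau T\,(1.8+1+\sqrt2)\le34\,\tau T .$$

By (5), $\chi_K\le34\sqrt8\,\tau T\le100\,\tau T$. ∎

*Remark 2:* The proof uses $T$ only through Lemma 1(a). It therefore shows that some silent field $z\neq0$ satisfies $\|z\|^2\ge\chi_K\mathcal E(z)/100$. This has two further consequences.

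- *Large steps.* Let $W\succeq\delta I$ with $\delta>0$, and allow any step-sizes for which $\rho<1$. Testing $W^{1/2}(I-V)W^{1/2}$ on $W^{-1/2}z$ gives $\rho\ge\|z\|^2/\langle z,W^{-1}z\rangle$. Hence $T\ge\delta\chi_K/(100\tau)$.
- *Adaptive strategies.* Let $W\succeq0$, remove the noise, and let the sampling sets and step-sizes vary arbitrarily in time, subject to $0\le\mu_i[n]|c_i|^2\le2$. Start from $e[0]=z$. Adaptation preserves the inner product with $z$ and does not increase the norm, so $\sum_n\langle\tilde\psi[n],(I-W)\tilde\psi[n]\rangle\le\|z\|^2$. By the Cauchy–Schwarz inequality, $\langle z,e[n]\rangle\ge\|z\|^2-\|z\|\sqrt{n\tau\mathcal E(z)}$. Halving the error thus takes at least $\chi_K/(400\tau)$ iterations.

The next result, proved in Appendix A, shows that Theorem 1 has the right order for every shape of the low spectrum.

**Theorem 2 (Sharpness).** *For all $0<\nu_2\le\cdots\le\nu_K$, there exist $\varepsilon>0$ and a weighted graph with*

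$$0.9\,\varepsilon\nu_k\le\lambda_k\le1.3\,\varepsilon\nu_k,\qquad k=2,\ldots,K,$$

*on which algorithm (2), with $W=I-L\succeq0$, $p_i=1$, and $\mu_i=|c_i|^{-2}$, has $T\le115\,\chi_K$.*

### B. Vertex-Transitive Graphs

On homogeneous networks, the trace norm $\kappa_K$ takes the place of $\chi_K$. For the remaining theorems we add the following.

*Assumption 4 (Laplacian weights):* $W=I-L\succeq0$, $K<N$, and $\lambda_K<\lambda_{K+1}$.

**Theorem 3 (Exact rate and extremality).** *Let Assumptions 1–4 hold, let $\mathcal G$ be 1-flat, and let $\mu_ip_i|c_i|^2=\beta\in(0,1]$ at every node. Then $1/T$ is the unique root $\gamma\in(0,\lambda_2)$ of*

$$\frac1\gamma=\frac K\beta+\sum_{k=2}^K\frac{1-\lambda_k}{\lambda_k-\gamma}.\tag{7}$$

*Furthermore, keep $W$ and $\beta$, and replace the regression vectors by any $c_i\in\mathbb R^K$ with $\sum_ic_ic_i^T=I$ and $|c_i|^2=K/N$. Then the learning time is at most $1/\gamma$. In particular, no relabeling of the communication graph is slower than the one that matches the processing graph.*

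*Proof.* On $(0,\lambda_2)$, the left side of (7) decreases from $+\infty$ and the right side increases to $+\infty$. So the root exists and is unique. Put $\rho_*=1-\gamma$ and $w_k=1-\lambda_k$.

We first show that $\rho\le\rho_*$ for every family of regression vectors as in the statement. Here $V=\beta\Pi$, where $(\Pi e)_i=\varphi_i\varphi_i^Te_i/K$ is an orthogonal projector. Write $e=v+z$, with $v$ constant and $z$ of zero mean. We claim that

$$\gamma|v|^2\le\beta\|\Pi W^{1/2}e\|^2+\langle z,(\rho_*I-W)z\rangle .\tag{8}$$

For $v=0$ this follows from $\rho_*>w_2$. Otherwise, put $x_i=\varphi_i^Tv/|v|$ and $b_i=x_i\varphi_i/\sqrt K$. Then $\|x\|=\|b\|=1$ and $\Pi b=b$. The mean of $b$ is $v/(\sqrt K|v|)$, so its zero-mean part $b_\perp$ has squared norm $(K-1)/K$.

Let $U$ be the matrix with rows $c_i^T$, and let $E$ be an eigenprojector of $L$. The diagonal of $E$ is constant, so

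$$\|Eb\|^2=\frac1K\,|E\,\mathrm{diag}(x)\,U|^2\le\frac1K\sum_ix_i^2E_{ii}=\frac{\operatorname{rank}E}{K}.$$

Thus $b_\perp$ has mass at most $1/K$ per eigenvalue, counted with multiplicity. Since $w/(\rho_*-w)$ increases on $[0,w_2]$, equation (7) gives

$$\frac1\beta+\langle b_\perp,W(\rho_*I-W)^{-1}b_\perp\rangle\le\frac1\beta+\frac1K\sum_{k=2}^K\frac{w_k}{\rho_*-w_k}=\frac1{K\gamma}.$$

Let $\zeta=\langle b,W^{1/2}e\rangle$, so that $|v|/\sqrt K=\zeta-\langle W^{1/2}b_\perp,z\rangle$. By the Cauchy–Schwarz inequality,

$$\frac{|v|^2}{K}\le\frac1{K\gamma}\big(\beta\zeta^2+\langle z,(\rho_*I-W)z\rangle\big).$$

Since $|\zeta|\le\|\Pi W^{1/2}e\|$, this proves (8). Inequality (8) says that $W^{1/2}(I-V)W^{1/2}\preceq\rho_*I$, and hence $\rho\le\rho_*$.

Now take the regression vectors of $\mathcal G$ itself, and consider $e_i=(h_ku_k(i))_{k\le K}$ with $h_k=w_k/(w_k-\rho_*)$. By 1-flatness and (7), $\sum_kh_ku_k(i)^2=\frac1N\sum_kh_k=K/(N\beta)$, so $(Ve)_i=c_i$. The $k$-th entry of $Be$ is then $w_k(h_k-1)u_k=\rho_*h_ku_k$. Hence $\rho=\rho_*$. ∎

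*Remark 3:* Since $\gamma\le\lambda_2/2$ by (3), equation (7) implies

$$\frac K\beta+(\kappa_K-K+1)\ \le\ T\ \le\ \frac K\beta+2(\kappa_K-K+1).$$

The term $K/\beta$ is the time constant predicted by the small step-size analysis of [3]. The second term does not depend on $\beta$. Once $\beta$ exceeds $K/\kappa_K$, larger steps or more frequent sampling gain only a constant factor.

*Remark 4:* Under Assumption 4, if $T<\infty$, then (3) gives $1-\lambda_2<\rho<1$. So $\rho$ is not an eigenvalue of $W$, and the dominant eigenvector of $B$ cannot be silent. The slow mode therefore also appears in the reconstructed signal $x_i[n]$, although its amplitude there may be small.

## V. Optimal Graph Sampling Strategies

Let $T^*(M)$ be the infimum of $T$ over all step-sizes satisfying Assumption 3 and all sampling probabilities of which at most $M$ are nonzero.

**Theorem 4 (Best learning time with $M$ sampling nodes).** *Let Assumptions 1–4 hold, let $\mathcal G$ be $A$-flat, and let $2K\le M\le N$. Then*

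$$\frac1{21A^4}\Big(\kappa_K+\frac KM\kappa_N\Big)\ \le\ T^*(M)\ \le\ 200A\Big(\kappa_K+\frac KM\kappa_N\Big).$$

The sampling set comes from the following consequence of [19, Theorem 3], which extends the sparsification theorem of Batson, Spielman, and Srivastava [20].

**Lemma 3 ([19]).** *Let $\sum_ic_ic_i^T=I_K$, and let $b_1,\ldots,b_N$ be linearly independent vectors with Gram matrix $\Gamma$. For $M\ge K$, there are weights $\xi_i\ge0$, at most $M$ of them nonzero, such that*

$$\sum_i\xi_ic_ic_i^T\succeq\big(1-\sqrt{K/M}\big)^2I,\qquad\Big\|\sum_i\xi_ib_ib_i^T\Big\|\le\Big(\sqrt{\|\Gamma\|}+\sqrt{\operatorname{Tr}\Gamma/M}\Big)^2 .$$

*Proof of Theorem 4.* The lower bound is proved in Appendix B. For the upper bound, let $\delta_i$ be the $i$-th canonical vector, and apply Lemma 3 to

$$b_i=\big(-(L^+)^{1/2}\delta_i\otimes c_i,\ |c_i|\delta_i\big),\qquad\Gamma=L^+\circ UU^T+\mathrm{diag}(|c_i|^2).$$

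Here $L^+$ is the pseudoinverse and $\circ$ is the entrywise product. Let $\mathcal S$ be the support of $\xi$. Take $p_i=1$ on $\mathcal S$, $p_i=0$ elsewhere, and $\mu_i=|c_i|^{-2}$.

Write $e=v+z$, with $v$ constant and $z$ of zero mean. Let $\zeta_i=c_i^Te_i/|c_i|$ on $\mathcal S$ and $\zeta_i=0$ elsewhere. The stacked vector $y=(L^{1/2}z,\zeta)$ satisfies $|y|^2=N\langle e,(L+V)e\rangle$, and $b_i^Ty=c_i^Tv$ for $i\in\mathcal S$. Since $(1-2^{-1/2})^2>1/12$, Lemma 3 gives $|v|^2\le24(\|\Gamma\|+\operatorname{Tr}\Gamma/M)|y|^2$. Consequently,

$$\|e\|^2\le\Big(24N\|\Gamma\|+\frac{24N\operatorname{Tr}\Gamma}{M}+\frac1{\lambda_2}\Big)\langle e,(L+V)e\rangle .\tag{9}$$

It remains to bound $\Gamma$. By (1), $N|c_i|^2\le AK$. Since all $\lambda_k\le1$, we also have $K\le2\kappa_K$ and $N\le2\kappa_N$. Hence $N\operatorname{Tr}\Gamma\le AK(\kappa_N+N)\le3AK\kappa_N$.

For a Euclidean unit vector $x$, put $\alpha_k=|U^T(x\circ u_k)|^2$. By (1), $\sum_k\alpha_k\le AK/N$ and $\sum_{\lambda_k\le t}\alpha_k\le A\mathcal N(t)/N$. Therefore

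$$x^T(L^+\circ UU^T)x=\sum_{k\ge2}\frac{\alpha_k}{\lambda_k}\le\frac AN\int_{\lambda_2}^\infty\frac{\min(\mathcal N(t),K)}{t^2}\,dt=\frac AN\Big(\kappa_K+\frac1{\lambda_2}\Big).$$

Thus $N\|\Gamma\|\le4A\kappa_K$. Substituting into (9) and applying Lemma 1(b) completes the proof. ∎

## VI. Examples

*1) Value of oversampling:* By Theorem 4, once $M$ reaches the order of $K\kappa_N/\kappa_K$, further sampling nodes gain only a constant factor in speed. On a $d$-dimensional grid or torus with equal sides and edge weights $1/(4d)$, the eigenvalue $\lambda_k$ is of order $(k/N)^{2/d}$ for $k\ge2$. This gives the following orders, with constants depending on $d$.

| Graph | Consensus time | Best learning time | Sampling nodes needed to attain it |
|---|---|---|---|
| Ring or path | $N^2$ | $N^2$ | $K$ |
| Planar grid | $N$ | $N\log K$ | $K\log N/\log K$ |
| Grid, $d\ge3$ | $N^{2/d}$ | $N^{2/d}K^{1-2/d}$ | $K^{2/d}N^{1-2/d}$ |
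| Vertex-transitive expander | $1$ | $K$ | $N$ |

*2) Cost of alignment:* The gap in Theorem 3 can be arbitrarily large. Let $K\ge3$ be odd, $N=sK+1$ with $s$ a positive integer, and $\beta=1$. Let the nodes communicate over the ring with edge weights $1/4$. If this ring is also the processing graph, (3) gives $T\ge2N^2/\pi^2$.

Now let the processing graph be the relabeled ring in which $i$ and $j$ are adjacent when $s(i-j)\equiv\pm1\pmod N$. Its band consists of the Fourier frequencies $ks$ with $|k|\le(K-1)/2$. In the Fourier basis, $L+V$ splits into the $K\times K$ blocks

$$H_q=\mathrm{diag}\big(\sin^2(\pi(q-ks)/N)\big)_k+\mathbf 1\mathbf 1^T/K,\qquad q=0,\ldots,N-1 .$$

The points $q-ks$ are $s$-separated modulo $N$. Let $k_0$ index the one closest to zero. The reciprocals of the other entries of the diagonal term have sum $\sigma\le2(N/s)^2\sum_{m\ge1}(2m-1)^{-2}=O(K^2)$. Writing $x_{k_0}=\mathbf 1^Tx-\sum_{k\ne k_0}x_k$ and using the Cauchy–Schwarz inequality, we get $|x|^2\le(K+2\sigma)\,x^HH_qx$. Lemma 1(b) then gives $T=O(K^2)$, uniformly in $N$. The two problems have the same network, the same spectra, and the same normal-equation matrix.

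## VII. Conclusions

When a network learns a signal that is low-pass on its own graph, the spectral embedding creates smooth errors that no measurement detects. They force a learning time of at least the order of $\chi_K$, which is sharp over all weighted graphs, and of at least the order of $\kappa_K$ on flat graphs. On flat graphs, we also determined how the best learning time depends on the number of sampling nodes.

These results concern the convergence rate of algorithm (2) with symmetric weights. They do not address the steady-state error, nor schemes with momentum or directed combination weights. How far such schemes can reduce the cost of silent errors remains open.

## Appendix A: Proof of Theorem 2

*Construction.* Put

$$\alpha=\tfrac12\Big(\sum_k\nu_k^{-2}\Big)^{-1/2},\qquad t_k=\frac{\alpha}{\nu_k},\qquad b_k=\frac{\alpha t_k}{1-t_k},$$

so that $\sum_kt_k^2=1/4$. The graph has a hub clique with $R$ nodes. For each $k=2,\ldots,K$, it also has one relay node and a clique with $R_k=\lceil Rt_k^2\rceil$ nodes.

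Edges inside cliques have weight $\varepsilon$. Relay $k$ is joined to every hub node with weight $\varepsilon\alpha$, and to every node of clique $k$ with weight $\varepsilon b_kR/R_k$. We take $R$ large, and then $\varepsilon$ so small that $L\preceq I$. The degree of a relay is then at most one, so $\varepsilon R\alpha\le1$.

*Spectrum.* Vectors supported on one clique and summing to zero are eigenvectors with $\lambda/\varepsilon\ge\min_kR_k\to\infty$. Their orthogonal complement consists of the vectors with a value $x_0$ on the hub, $y_k$ on relay $k$, and $x_k$ on clique $k$. On this space, the numbers $\lambda/\varepsilon$ are the eigenvalues of the first of the following forms relative to the second:

$$\sum_k\big[\alpha(y_k-x_0)^2+b_k(x_k-y_k)^2\big],\qquad x_0^2+\sum_k\frac{R_kx_k^2+y_k^2}{R}.$$

The sum of these forms has a positive definite limit as $R\to\infty$, so this pencil of fixed dimension converges. Of its eigenvalues, $K-1$ tend to infinity. The span of the other $K$ eigenvectors tends to the subspace $y_k=(1-t_k)x_0+t_kx_k$, where the limiting forms are

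$$\sum_k\nu_kt_k^2(x_k-x_0)^2,\qquad x_0^2+\sum_kt_k^2x_k^2 .$$

Put $\xi_k=t_k(x_k-x_0)$. The first form is $\sum_k\nu_k\xi_k^2$. The second, minimized over additive constants, is $|\xi|^2-\frac45(\sum_kt_k\xi_k)^2$, which lies between $\frac45|\xi|^2$ and $|\xi|^2$. By the min-max principle, $\lambda_k/\varepsilon$ has a limit in $[\nu_k,1.25\,\nu_k]$. This gives the stated spectrum for large $R$.

*Regression vectors.* A common orthogonal transformation of the $c_i$ does not change $T$. We may thus use an orthonormal basis of the band whose coordinates tend, up to a common scale, to $(x_0,t_2x_2,\ldots,t_Kx_K)$. The unit regression vector $\hat c_0$ of the hub then tends to $\delta_1$. That of relay $k$, denoted $\hat c_k$, tends to the unit vector along $(1-t_k)\delta_1+\delta_k$.

For all $\eta\in\mathbb R^K$, we have $K\eta_1^2+\frac12\sum_k((1-t_k)\eta_1+\eta_k)^2\ge|\eta|^2/4$. Hence, for large $R$,

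$$|\eta|^2/5\le K(\hat c_0^T\eta)^2+\sum_k(\hat c_k^T\eta)^2 .\tag{10}$$

*Learning time.* The regression vectors are constant on each clique. Thus $L+V$ preserves the space of fields that are constant on each clique, as well as its orthogonal complement. On that complement, $L\succeq\varepsilon\alpha I$ for large $R$.

Now let $e$ take the values $e_0$, $f_k$, and $e_k$ on the hub, relay $k$, and clique $k$, respectively. Put

$$D=K(\hat c_0^Te_0)^2+\sum_k\big[(\hat c_k^Tf_k)^2+|f_k-e_0|^2+t_k|e_k-f_k|^2\big].$$

From $R\ge K$, $\varepsilon R\alpha\le1$, and $b_k\ge\alpha t_k$, we get $N\langle e,(L+V)e\rangle\ge\varepsilon R\alpha D$. From (10), we get $|e_0|^2\le10D$. For large $R$ we have $3(R_k+1)/R\le4t_k^2$, and since $t_k\le1/2$,

$$\frac NR\|e\|^2\le|e_0|^2+\sum_k4t_k^2\big(|e_0|^2+|f_k-e_0|^2+|e_k-f_k|^2\big)\le2|e_0|^2+2D\le22D .$$

Lemma 1(b) now gives $T\le44/(\varepsilon\alpha)=88\big(\sum_k(\varepsilon\nu_k)^{-2}\big)^{1/2}\le115\,\chi_K$. ∎

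## Appendix B: Lower Bound in Theorem 4

We may assume $T<\infty$. We prove that $\kappa_K\le13A^4T$ and $K\kappa_N/M\le8AT$. Adding the two inequalities gives the claim.

*First inequality.* Let $m_0=1$, and let $m_j$ be the least value of $\mathcal N(\cdot)$ that is at least $2A^2m_{j-1}$. Let $J\ge0$ be the last index with $m_J\le K$. For $1\le j\le J$, let $f^{(j)}$ collect the entries $m_{j-1}<k\le m_j$ of $\varphi$. By (1),

$$|f^{(j)}_i|^2\ge m_j/A-Am_{j-1}\ge m_j/(2A).$$

Also, $\mathcal E(f^{(j)})\le m_j\lambda_{m_j}$. The identity $\big|x/|x|^2-y/|y|^2\big|=|x-y|/(|x||y|)$ then gives

$$\mathcal E\big(f^{(j)}/|f^{(j)}|^2\big)\le4A^2\lambda_{m_j}/m_j .$$

If $J\ge1$, choose $t_j$ proportional to $m_j/\lambda_{m_j}$, with $\sum_jt_j=1$. Let $z$ have first entry one, $j$-th block $-t_jf^{(j)}/|f^{(j)}|^2$, and zeros elsewhere. This field is silent and $\|z\|\ge1$. Lemma 1(a) therefore yields

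$$\sum_{j=1}^Jm_j/\lambda_{m_j}\le4A^2T,\tag{11}$$

which is trivially true for $J=0$.

Given $2\le k\le K$, let $j\le J$ be the largest index with $m_j<k$. If $k<2A^2m_j$, we use $\lambda_k\ge\lambda_{\max(m_j,2)}$. Otherwise $k\le m_{j+1}\le\mathcal N(\lambda_k)\le K$, so that $j<J$ and $\lambda_k=\lambda_{m_{j+1}}$. Counting the indices of each kind, and using (3) and (11), we obtain

$$\kappa_K\le\frac{2A^2}{\lambda_2}+(2A^2+1)\sum_{j=1}^J\frac{m_j}{\lambda_{m_j}}\le13A^4T .$$

*Second inequality.* We expand $B^n$ over walks, as is done for projection solvers in [8]. Let $X_1,X_2,\ldots$ be the stationary Markov chain with transition matrix $W$, and put $C_i=I-\mu_ip_ic_ic_i^T$. The compression of $B^n$ to the constant fields is $\mathbb E[C_{X_1}\cdots C_{X_n}]$. It coincides with the compression of $(W^{1/2}(I-V)W^{1/2})^n$, so its trace is at most $K\rho^n$.

Let $Z_n$ be the number of distinct sampling nodes among $X_1,\ldots,X_n$. The product $C_{X_1}\cdots C_{X_n}$ is a contraction that equals the identity on a subspace of codimension at most $Z_n$. Its trace is thus at least $K-2Z_n$, and so

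$$K(1-\rho^n)\le2\,\mathbb EZ_n .\tag{12}$$

Now let $n$ be an independent geometric time with $\mathbb P(n\ge m)=\rho^{m-1}$. Then $\mathbb E\rho^n=\rho/(1+\rho)\le1/2$. The expected number of visits to node $i$ is $T/N$. Conditionally on at least one visit, it equals

$$\sum_{m\ge0}\rho^m(W^m)_{ii}=\sum_k\frac{u_k(i)^2}{1-\rho+\rho\lambda_k}\ge\frac1{AN}\sum_k\frac1{1-\rho+\rho\lambda_k}\ge\frac{\kappa_N}{2AN}.$$

The first inequality follows from (1) by summation by parts, and the second from $1-\rho\le\lambda_2/2$. Each node is therefore visited with probability at most $2AT/\kappa_N$. Averaging (12) over $n$ gives $K/2\le4AMT/\kappa_N$, as required. ∎
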